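\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{A\!\!}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Adapting to More Latent Subgroups than Proxy Categories:\\ The Exact Identification Threshold}
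\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study domain adaptation under a shift in the prevalence of latent subgroups, given a concept and a proxy in the source domain and only unlabeled features in the target. The existing theorem for this setting needs at least as many proxy categories as subgroups. We determine, for every choice of cardinalities of the five variables, whether the optimal target predictor is generically identifiable. A label with $k_Y$ categories and a proxy with $k_W$ categories support up to $k_Y(k_W-1)+1$ subgroups, and never more. At this limit the source distribution does not determine the latent model, and the unlabeled target data supply the missing equations. For example, a binary concept, a binary label and a binary proxy suffice for three subgroups, through a closed-form algorithm. The threshold extends to continuous features.
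\end{abstract}

\section{Introduction}

Suppose a diagnostic model is trained in one clinic and deployed in another. Both clinics serve the same unrecorded subgroups of patients, in different proportions. If the subgroup $U$ affects both the features $X$ and the label $Y$, then corrections for covariate shift \cite{shimodaira} and label shift \cite{lipton} do not apply. Alabdulmohsin et al.\ \cite{source} call this \emph{latent subgroup shift}. They prove that the target predictor $q(Y\mid X)$ is identified if the first clinic also records a concept $C$, which mediates the effect of $X$ on $Y$, and a proxy $W$ of $U$.

Their argument inverts $p(W\mid U)$, so it needs $k_U\le k_W$, where $k_V$ is the number of categories of $V$. Proxies are often coarse. With a yes/no record of insurance, for instance, the theorem covers two subgroups, however rich the features and concepts are. How many subgroups can these data really support?

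We answer this question exactly by using two kinds of information that the inversion leaves unused. First, the same proxy distribution $p(W\mid U)$ must explain the data at every value of the concept. Second, the same ratios $q(U)/p(U)$ must apply at every value of the concept. The second constraint can be used even though concepts are never observed in the target.

{\bf Contributions.} We give a necessary and sufficient condition on $(k_U,k_X,k_C,k_Y,k_W)$ for generic identification of $q(Y\mid X)$, including all boundary cases (Theorem~\ref{thm:main}). The graph and the observed data are those of \cite{source}. With enough feature and concept values, the requirement $k_U\le k_W$ becomes
\[
k_U\le k_Y(k_W-1)+1,
\]
and this cannot be improved. For binary labels the limit rises from $k_W$ to $2k_W-1$. We also give an explicit algorithm for three subgroups with a binary label and proxy, extend the threshold to continuous features (Theorem~\ref{thm:cont}), and prove that the proxy cannot be dropped.

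{\bf Notation.} Matrices are written in bold or as Greek capitals. We write $[n]=\{1,\dots,n\}$, $e_u$ for the standard basis vectors, $\one$ for the all-ones vector, $\circ$ for the entrywise product and $\otimes$ for the Kronecker product. A set of negative dimension is empty.

\section{Related Work}

Two lines of work bear on our question. One adapts predictors using proxies, and the other identifies latent variable models by decomposing tensors.

\paragraph{Adaptation under latent shift.}
The result of \cite{source} builds on the eigendecomposition of Kuroki and Pearl \cite{kuroki} and on concept bottlenecks \cite{koh}. Tsai et al.\ \cite{tsai} allow general $U$ by assuming that a bridge function exists. They observe the proxy in the target, together with either target concepts or several source domains. Prashant et al.\ \cite{prashant} remove the concept when $p(W\mid U)$ has rank $k_U$ and some feature values nearly reveal each subgroup. Rahiminasab et al.\ \cite{rahimi} let subgroups share a proxy distribution. They use several source domains and assume that the distinct proxy distributions are linearly independent. We use one source domain, observe only $X$ in the target, and allow linearly dependent proxy distributions.

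\paragraph{Tensor decompositions.}
At a fixed concept value, the source distribution is a three-way latent class model. When $k_X\ge k_U$, Kruskal's theorem \cite{kruskal} identifies it generically for $k_U\le k_Y+k_W-2$. See \cite{amr,arsv} for this approach and \cite{guo} for its relation to proxy methods. For $k_Y,k_W\ge3$, algebraic geometry extends the range to $k_U\le(k_Y-1)(k_W-1)$ \cite{co,ddl}. S{\o}rensen and De Lathauwer \cite{sdl} show that coupling several tensors through a shared factor can relax uniqueness conditions further. In our setting these are all statements about the source distribution. No such statement can reach our threshold, where the source decomposition is not unique (Section~\ref{sec:roles}).

We borrow four tools from this literature: the search for rank-one matrices in a subspace \cite{js,sdl}, dimension counts for generic uniqueness \cite{ddl}, degree counts at the boundary \cite{co,bco}, and recovery of a point of a variety from generic linear measurements \cite{breiding}.

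\section{Setup and Preliminaries}

Let $P$ and $Q$ be the source and target distributions, with mass functions $p$ and $q$. We adopt the two structural assumptions of \cite{source}.

\begin{assumption}\label{a:graph}
\emph{The source factorizes as $p(u)\,p(x\mid u)\,p(c\mid x,u)\,p(y\mid c,u)\,p(w\mid u)$ with $u\in[k_U]$. The observables are $p(X,C,Y,W)$ and $q(X)$.}
\end{assumption}

\begin{assumption}\label{a:shift}
\emph{The distribution of $(X,C,Y,W)$ given $U$ is the same under $P$ and $Q$.}
\end{assumption}

Until Section~\ref{sec:cont}, all variables are finite. We take $k_U,k_Y\ge2$ and allow $k_C=1$ (no concept) and $k_W=1$ (no proxy).

\paragraph{Parameters.}
A model is described by
\[
\A(w,u)=p(w\mid u),\qquad \B_c(y,u)=p(y\mid c,u),\qquad \F_c(x,u)=p(x,c,u),\qquad r_u=q(u)/p(u).
\]
Write $\B=(\B_c)_c$ and $\F=[\F_1\cdots\F_{k_C}]$. Let $a_u$ and $b_{c,u}$ be the columns of $\A$ and $\B_c$, and let $\K_c$ have columns $b_{c,u}\otimes a_u$. Arrange $p(x,c,y,w)$ in a matrix $\T_c$ with rows $x$ and columns $(y,w)$. Then
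\begin{equation}\label{eq:model}
\T_c=\F_c\K_c^\top,\qquad q(X)=\F\ell,\qquad q(X,y)=\F\mu_y,
\end{equation}
where $\ell_{c,u}=r_u$ and $(\mu_y)_{c,u}=r_u\B_c(y,u)$. The last identity is the adjustment formula of \cite{source}.

\paragraph{Identifiability.}
A \emph{rival} of a model is any model satisfying A\ref{a:graph}--A\ref{a:shift}, with at most $k_U$ subgroups, that has the same observables. The predictor $q(Y\mid X)$ is \emph{identified} if all rivals agree on it. As in \cite{amr}, a property holds \emph{generically} if it holds outside a Lebesgue null set of parameters. Only the true model is assumed generic. Rivals may be degenerate and may have zero probabilities.

\section{Identification with Coarse Proxies}

We first describe all rivals of a given model. We then count them for discrete observations, and finally pass to continuous features.

\subsection{Subgroup Exchange Formula}

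A subgroup of a rival must look like a signed mixture of the true subgroups under which $Y$ and $W$ are independent. Accordingly, a \emph{candidate} is a tuple $\lambda=(\lambda^c)_{c\in[k_C]}$ of vectors in $\R^{k_U}$ such that, for all $c$,
\begin{equation}\label{eq:cand}
\one^\top\lambda^c=1,\qquad \A\lambda^c=\A\lambda^1,\qquad \K_c\lambda^c=(\B_c\lambda^c)\otimes(\A\lambda^c).
\end{equation}
Let $\cZ_0$ be the set of candidates, and define
\begin{align*}
\cZ_1&=\{\lambda\in\cZ_0:\ r^\top\lambda^c=r^\top\lambda^1\text{ for all }c\},\\
\cZ_2&=\{\lambda\in\cZ_1:\ \B_c(r\circ\lambda^c)=(r^\top\lambda^c)\B_c\lambda^c\text{ for all }c\}.
\end{align*}
Informally, $\cZ_0$ is consistent with the source, $\cZ_1$ also with $q(X,C)$, and $\cZ_2$ also with $q(X,C,Y)$. All three contain the \emph{trivial} candidates $z_u=(e_u,\dots,e_u)$.

\begin{lemma}\label{lem:exchange}
Take $r'\in\R^{k_U}$ and $k_U$ candidates. Let $\Lambda_c$ have their $c$-th vectors as columns, and suppose every $\Lambda_c$ is invertible. The parameters
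\[
\A'=\A\Lambda_1,\qquad \B_c'=\B_c\Lambda_c,\qquad \F_c'=\F_c\Lambda_c^{-\top},\qquad r'
\]
give $\T_c'=\T_c$, $q'(X)=\F\ell'$ and $q'(X,y)=\F\mu_y'$, where
\begin{equation}\label{eq:exchange}
\ell'=\big(\Lambda_c^{-\top}r'\big)_c,\qquad \mu_y'=\big(\Lambda_c^{-\top}(r'\circ \B_c'^\top e_y)\big)_c.
\end{equation}
They form a rival if they are nonnegative and $\F\ell'=\F\ell$. If all $\F_c$ and $\K_c$ have rank $k_U$, then every rival has this form.
\end{lemma}

\subsection{Discrete Observations}

The answer depends on three integers:
\[
g=k_Y(k_W-1)+1-k_U,\qquad \Delta=k_W-k_C\,g,\qquad \Gamma=\min(k_X,\,k_Ck_U)-k_U\Delta.
\]
Put $\delta_0=\Delta-1$, $\delta_1=\Delta-k_C$ and $\delta_2=\Delta-k_Ck_Y$. Let $\cT_{i,u}$ be the solution space of the equations of $\cZ_i$ linearized at $z_u$. Call $(k_U,k_Y,k_W)$ \emph{special} if it is one of
\[
(j,2,j),\qquad (j,j,2),\qquad (3,2,2),\qquad (4,2,3)\qquad (j\ge2).
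\]

\begin{lemma}\label{lem:dim}
Let $(\A,\B,r)$ be generic. If $k_U\le k_W$, then every candidate is trivial. If $k_U>k_W$, then for $i=0,1,2$ the nontrivial points of $\cZ_i$ form a set of dimension at most $\delta_i$, and $\dim\cT_{i,u}=\max(\delta_i,0)$. If also $\delta_i\ge0$, then near $z_u$ the set $\cZ_i$ is a manifold with tangent space $\cT_{i,u}$.
\end{lemma}

\begin{lemma}\label{lem:degree}
Let $k_U>k_W$, $i\in\{0,1\}$ and $\delta_i=0$. If $(k_U,k_Y,k_W)$ is special, then generically $\cZ_i$ has only trivial points. Otherwise, for a set of $(\A,\B,r)$ of positive measure, $\cZ_i$ has a point with all entries positive.
\end{lemma}

We can now state the main result.

\begin{theorem}[Exact Threshold for Discrete Observations]\label{thm:main}
Assume A\ref{a:graph}--A\ref{a:shift}. Then $q(Y\mid X)$ is generically identified if and only if $k_X\ge k_U$ and either $\Gamma>0$, or $\Gamma=0$ and $(k_U,k_Y,k_W)$ is special. More precisely:
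\begin{enumerate}
\item[(a)] If $k_X\ge k_U$ and $\Gamma>0$, the only rivals of a generic model are relabelings of its subgroups.
\item[(b)] If $k_X<k_U$ or $\Gamma<0$, a generic model lies on a curve of rivals along which $q(Y\mid X)$ has nonzero derivative.
\item[(c)] If $k_X\ge k_U$ and $\Gamma=0$, a generic model has finitely many rivals. For special triples these are its relabelings. For all other triples, $q(Y\mid X)$ is unidentified on a nonempty open set of models.
\end{enumerate}
\end{theorem}

The inequality $k_C>\Delta$ is the same as $k_C(g+1)>k_W$. So for $k_X\ge k_Ck_U$, the condition $\Gamma>0$ reads
\begin{equation}\label{eq:rich}
k_U\le k_Y(k_W-1)+1-\lfloor k_W/k_C\rfloor.
\end{equation}
For any $k_X$ and $k_C$, the condition $\Gamma\ge0$ forces $g\ge0$. Thus $k_Y(k_W-1)+1$ is never exceeded, and it is attained whenever $k_C>k_W$ and $k_X>k_Uk_W$. Table~\ref{tab} gives examples.

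\begin{table}[t]
\centering
\caption{Largest number of subgroups covered when $k_X$ is large. The two tensor bounds are applied at each concept value.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$(k_Y,k_W,k_C)$ & Proxy inversion \cite{source} & Kruskal \cite{kruskal} & Best of \cite{kruskal,co,ddl} & Theorem~\ref{thm:main} (exact)\\
\midrule
$(2,2,2)$ & 2 & 2 & 2 & \textbf{3}\\
$(2,10,2)$ & 10 & 10 & 10 & \textbf{14}\\
$(2,10,16)$ & 10 & 10 & 10 & \textbf{19}\\
$(5,5,8)$ & 5 & 8 & 16 & \textbf{21}\\
$(10,3,4)$ & 3 & 11 & 18 & \textbf{21}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:faithful}
Faithfulness is also assumed in \cite{source}. Our negative statements remain true if rivals must lie in any fixed semialgebraic set of full measure. The faithful models form such a set when every variable has at least two categories \cite{meek}.
\end{remark}

\paragraph{Proof sketches.}
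Complete proofs are in the Appendix. When $g\ge0$, each concept value imposes $g$ conditions on the $k_W-1$ proxy probabilities of a candidate. Together with its ratio $r'_u$, each rival subgroup is left with $\Delta$ degrees of freedom. The possible vectors $\ell'$ therefore form a set of dimension at most $k_U\Delta$ when $\Delta\ge1$. The target marginal gives $k_X$ generic linear measurements of $\ell'$, and these force $\ell'=\ell$ if $k_X>k_U\Delta$. Every rival subgroup then lies in $\cZ_1$, which is trivial if $k_C>\Delta$.

For the converse, a second latent model is not enough, since it might give the same predictor. We compare $\cZ_1$ with $\cZ_2$, and $\ell'$ with $\mu'_y$, to show that the predictor changes. At the boundary, an intersection count and an analysis of the possible vectors $\ell'$ single out the special triples.

\paragraph{Estimation.}
The smallest new case has a closed form. Let $Y,W\in\{0,1\}$, $k_U=3$, $k_C\ge2$ and $k_X\ge6$. For generic models, Algorithm~\ref{alg} recovers $q(Y\mid X)$ by solving linear systems and one cubic equation.

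\begin{algorithm}[t]
\caption{Three subgroups from a binary label and a binary proxy.}\label{alg}
\begin{algorithmic}[1]
\Require $p(X,C,Y,W)$ and $q(X)$
\State For each $c$, find $\alpha_c,\beta_c,\kappa_c$ with $\mathbb E_P[(W-\alpha_c)(Y-\beta_c)\mid x,c]=\kappa_c$ for all $x$. This is linear in $(\alpha_c,\beta_c,\kappa_c-\alpha_c\beta_c)$.
\State For unknown polynomials $R,S$ of degree at most two, write $S(z)-\alpha_cR(z)=\sum_{j=0}^2 n_{c,j}(z-\alpha_c)^j$ and
\[
h_c=n_{c,0}(Y-\beta_c)/\kappa_c+n_{c,1}+n_{c,2}(W-\alpha_c).
\]
Solve the linear system $q(x)=\sum_c p(x,c)\,\mathbb E_P[h_c\mid x,c]$, $x\in[k_X]$, for $R,S$.
\State Let $\omega_1,\omega_2,\omega_3$ be the roots of $zR(z)-S(z)$.
\State Set $p(W=1\mid u)=\omega_u$, $\ p(Y=1\mid c,u)=\beta_c+\kappa_c/(\omega_u-\alpha_c)$ and $r_u=R(\omega_u)$.
\State Solve $\T_c=\F_c\K_c^\top$ for $\F_c$, and return $q(y\mid x)\propto(\F\mu_y)_x$.
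\end{algorithmic}
\end{algorithm}

\subsection{Continuous Observations}\label{sec:cont}

Now let $X$ take values in any measurable space. The following assumption replaces the condition $k_X\ge k_Ck_U$.

\begin{assumption}\label{a:indep}
\emph{The $k_Ck_U$ measures $P(X\in\cdot\,,C=c,U=u)$ are linearly independent.}
\end{assumption}

\begin{theorem}[Continuous Features]\label{thm:cont}
Assume A\ref{a:graph}--A\ref{a:indep}. Outside a null set of $(\A,\B,r)$, which depends only on the cardinalities and is invariant under rescaling $r$, the following hold.
\begin{enumerate}
\item[(a)] If \eqref{eq:rich} holds, or if $k_C=\Delta$ and $(k_U,k_Y,k_W)$ is special, then every rival is a relabeling, and $q(Y\mid X)$ is identified.
\item[(b)] If $k_C<\Delta$ and $p(u\mid x,c)$ is bounded away from zero, then $q(Y\mid X)$ is not identified.
\end{enumerate}
\end{theorem}

Rivals need not satisfy A\ref{a:indep}. Part (a) also applies to continuous $Y$ and $W$ after binning, which preserves A\ref{a:graph}--A\ref{a:shift}. The binned model determines $r$ and the measures in A\ref{a:indep}, whose independence then determines the unbinned $P(Y\mid c,u)$.

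\section{Roles of Concepts, Proxies and Target Data}\label{sec:roles}

\paragraph{Can the proxy be dropped?}
No. If $k_W=1$, then $\Delta=1+k_C(k_U-1)>k_C$, so Theorem~\ref{thm:main}(b) applies for all $k_X,k_C,k_Y$. In \cite{source} the need for a proxy is argued by analogy with causal effect identification. Here it is proved for the predictor itself.

\paragraph{What do more concept values provide?}
With rich features, the cost of a small concept space is the term $\lfloor k_W/k_C\rfloor$ in \eqref{eq:rich}. At $k_C=1$, that formula gives the known tensor bound $(k_Y-1)(k_W-1)$. At $k_C=k_W+1$ the cost vanishes, and further concept values do not raise the limit.

\paragraph{Can the latent model be learned from the source first?}
Only in part of the range. For $k_X\ge k_U$ and $\Delta\le0$, Lemmas~\ref{lem:exchange} and~\ref{lem:dim} show that the source generically determines $(\A,\B,\F)$ up to relabeling. For $\Delta\ge2$, moving $z_1$ inside $\cZ_0$ gives a continuum of latent models with the same source distribution. At the limit $g=0$ we have $\Delta=k_W\ge2$. There the unlabeled target is needed to determine the subgroups themselves, as well as their proportions.

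\section{Discussion}

We characterized the cardinalities for which concepts and proxies generically identify the target predictor. The proxy can be coarser than the latent subgroup by a factor of about $k_Y$. Whenever the predictor is generically identified, so is the whole latent model.

\paragraph{Limitations and future work.}
Our results are generic and hold at the population level. They complement the explicit rank conditions of \cite{source} for $k_U\le k_W$, and they do not bound the estimation error, which may be large near the exceptional set. We give a closed-form algorithm only for the triple $(3,2,2)$. In general, recovery requires solving polynomial equations. Efficient algorithms up to the threshold, and the threshold for continuous concepts, are left open.

\appendix
\section*{Appendix}
\section{Proofs}

Abbreviate $(k,d,m,s,t)=(k_U,k_X,k_C,k_Y,k_W)$. Multiplying $\F$ and $r$ by positive constants rescales \eqref{eq:model} and carries rivals to rivals. We therefore drop their two normalizations and treat $\F$ and $r$ as free positive arrays. All exceptional sets below are semialgebraic. By Fubini's theorem we may choose $(\A,r)$, then $\B$, then $\F$ generically. A semialgebraic set of positive measure has nonempty interior.

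Let $\mathcal B$ be the affine space of tuples $\B$ with unit column sums, using the first $s-1$ rows of each $\B_c$ as coordinates. Generically each $\B_c$ has distinct columns. If $k\le st$, then generically $\K_c$ has rank $k$, because product distributions span $\R^{st}$. This applies whenever $g\ge0$, since $st-k=g+s-1$.

We use two standard facts.

\textbf{(D) Fiber dimension.} Let $\mathcal S$ be semialgebraic, $\mathcal V$ an affine space, and $\mathcal I\subseteq\mathcal S\times\mathcal V$ semialgebraic. Suppose the slice of $\mathcal I$ over each point of $\mathcal S$ has codimension at least $\kappa$ in $\mathcal V$. Then the slice over a generic point of $\mathcal V$ has dimension at most $\dim\mathcal S-\kappa$. This follows from semialgebraic triviality \cite[\S9.3]{bcr}. The same statement holds for complex constructible sets.

\textbf{(B) B\'ezout's theorem} \cite{fulton}. Suppose $N$ sections of line bundles on a smooth complex projective variety of dimension $N$ have finitely many common zeros. Then the number of zeros, with multiplicity, is the intersection product of their classes. A zero with nonsingular Jacobian has multiplicity one.

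\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
By \eqref{eq:cand}, the columns of $\A'$ and $\B'_c$ sum to one and $\K'_c=\K_c\Lambda_c$. Substitution in \eqref{eq:model} gives $\T'_c=\T_c$ and \eqref{eq:exchange}. Any nonnegative array $p'(x,c,u)$ factorizes as required by A\ref{a:graph}, so we obtain a rival under the stated conditions.

Conversely, suppose $\F_c$ and $\K_c$ have rank $k$, and $\F'_c\K_c'^\top=\T_c$. Then $\F'_c$ and $\K'_c$ have rank $k$. In particular, every rival subgroup has positive source probability, so $r'$ is defined. The columns of both $\K_c$ and $\K'_c$ span the row space of $\T_c$. Hence $\K'_c=\K_c\Lambda_c$ with $\Lambda_c$ invertible, and $\F'_c=\F_c\Lambda_c^{-\top}$. Summing $\K'_c=\K_c\Lambda_c$ over $y$, over $w$, and over both gives $\A'=\A\Lambda_c$, $\B'_c=\B_c\Lambda_c$ and $\one^\top\Lambda_c=\one^\top$. These identities give \eqref{eq:cand} for each column.
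\end{proof}

We will often replace only $z_1$, by a candidate $\lambda$ with all $\lambda^c_1>0$. Then $\Lambda_c=[\lambda^c,e_2,\dots,e_k]$ and
\begin{equation}\label{eq:newF}
\F'_c(x,1)=\F_c(x,1)/\lambda_1^c,\qquad \F'_c(x,u)=\F_c(x,u)-\F_c(x,1)\lambda^c_u/\lambda^c_1\quad(u\ge2).
\end{equation}
If $\lambda\in\cZ_1$ and $r'=(r^\top\lambda^1,r_2,\dots,r_k)$, then $\ell'=\ell$. In that case $\mu'_y-\mu_y$ vanishes outside the coordinates $(c,1)$, where
\begin{equation}\label{eq:change}
(\mu'_y-\mu_y)_{c,1}=\big[(r^\top\lambda^c)\B_c\lambda^c-\B_c(r\circ\lambda^c)\big]_y\big/\lambda_1^c.
\end{equation}
The numerators are exactly the equations that define $\cZ_2$ inside $\cZ_1$.

\subsection{Proof of Lemma~\ref{lem:dim}}

\begin{proof}
The last condition in \eqref{eq:cand} says $\sum_u\lambda^c_u a_u(b_{c,u}-\B_c\lambda^c)^\top=0$. If $k\le t$, the $a_u$ are generically independent, so $b_{c,u}=\B_c\lambda^c$ whenever $\lambda^c_u\ne0$. Since the $b_{c,u}$ are distinct, each $\lambda^c$ is a basis vector. It is the same one for every $c$, because $\A\lambda^c=\A\lambda^1$.

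Let $k>t$. If $t=1$ and $i=0$, then $\cZ_0$ is an affine space of dimension $m(k-1)=\delta_0$ and the claims hold. We exclude this case. Let $\hat\A$ be $\A$ with the row $r^\top$ appended, and set
\[
(\M,\N)=(\A,\A),\quad(\hat\A,\A),\quad(\hat\A,\hat\A)\qquad\text{for }i=0,1,2.
\]
Let $\M$ have $j\ge2$ rows and let $\N$ have $n$ rows and columns $\mathbf n_u$. Generically any $j$ columns of $\M$ are independent, as are any $n$ columns of $\N$. The conditions $\one^\top\lambda^c=1$ and $\M\lambda^c=\M\lambda^1$ define an affine space $\mathcal H$ of dimension $j-1+m(k-j)$. Inside $\mathcal H$, the set $\cZ_i$ is defined by
\begin{equation}\label{eq:cov}
\sum_u\lambda^c_u\,\mathbf n_u(b_{c,u}-\B_c\lambda^c)^\top=\sum_u\lambda^c_u(\mathbf n_u-\N\lambda^c)\,b_{c,u}^\top=0\qquad(c\in[m]).
\end{equation}
In this matrix the first $t$ rows sum to zero, and so do the columns. Thus \eqref{eq:cov} amounts to $(n-1)(s-1)$ equations for each $c$. Put $h=k-j-(n-1)(s-1)$. For $i=0,1,2$ we get $h=-g,\,-g-1,\,-g-s$, and so
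\[
\dim\mathcal H-m(n-1)(s-1)=j-1+mh=\delta_i.
\]

\emph{Counting candidates.}
If $\lambda^c$ has at most $n$ nonzero entries, the first form of \eqref{eq:cov} shows as above that it is a basis vector. If it has more, the vectors $\lambda^c_u(\mathbf n_u-\N\lambda^c)$ span a space of dimension $n-1$. For fixed $\lambda^c$, the second form then imposes $(n-1)(s-1)$ independent linear conditions on $\B_c$.

Let $J$ be the set of $c$ of the second kind. We apply (D), with $\mathcal V=\mathcal B$, separately for each $J$.
\begin{itemize}
\item If $J=[m]$, the solutions have dimension at most $\delta_i$.
\item If $J=\emptyset$, then $\lambda$ is trivial, since the columns of $\M$ are distinct.
\item Otherwise $\M\lambda^1$ is one of the $k$ columns of $\M$, and the solutions have dimension at most $|J|h$. This is negative if $h<0$, and at most $\delta_i$ if $h\ge0$.
\end{itemize}

\emph{Counting tangent vectors.}
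By symmetry take $u=1$. The space $\cT_{i,1}$ consists of the directions $\nu$ of $\mathcal H$ such that
\begin{equation}\label{eq:tangent}
\sum_{u\ge2}\nu^c_u(\mathbf n_u-\mathbf n_1)(b_{c,u}-b_{c,1})^\top=0\qquad(c\in[m]).
\end{equation}
Any $n-1$ of the vectors $\mathbf n_u-\mathbf n_1$, $u\ge2$, are independent. If at most $n-1$ of $\nu^c_2,\dots,\nu^c_k$ are nonzero, then \eqref{eq:tangent} forces $\nu^c=0$. Otherwise it imposes $(n-1)(s-1)$ independent conditions on $\B_c$.

Let $J=\{c:\nu^c\ne0\}$, and note that $\M\nu^1=0$ if $J\ne[m]$. The same count gives dimension at most $\delta_i$ for $J=[m]$, and at most $|J|h$ for other nonempty $J$. So $\dim\cT_{i,1}\le\max(\delta_i,0)$. Counting equations gives the reverse inequality. When $\delta_i\ge0$, the equations therefore have independent differentials at $z_1$, and the implicit function theorem finishes the proof.
\end{proof}

We record one consequence. If $i=0$ and $g\ge0$, the tangent vectors with $\emptyset\ne J\ne[m]$ form a finite set that is closed under nonzero scaling. This set is empty, so
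\begin{equation}\label{eq:allblocks}
0\ne\nu\in\cT_{0,1}\quad\Longrightarrow\quad\nu^c\ne0\text{ for every }c.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:degree}}

\begin{proof}
The hypothesis $\delta_i=0$ says $m(g+i)=t-1+i$. This is impossible for $t=1$, where $g=1-k$. Hence $t\ge2$ and $g+i\ge1$. Fix a generic real $(\A,r)$ and let $\B$ be a generic complex point of $\mathcal B$.

\emph{Step 1: a projective system.}
For $i=0$, let $\mathcal S=\mathbb P^{t-1}$, with points $[a']$. For $i=1$, let
\[
\mathcal S=\{([a'],[v:\rho])\in\mathbb P^{t-1}\times\mathbb P^t:\ v=\tau a'\text{ for some }\tau\in\mathbb C\},
\]
which is the blow-up of $\mathbb P^t$ at a point. In both cases $\mathcal S$ is smooth and irreducible of dimension $t-1+i$. Choose left inverses $\K_c^-$ of $\K_c$. On $\mathcal S\times(\mathbb P^{s-1})^m$, with coordinates $[b'_c]$ in the last factors, impose for each $c$
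\begin{equation}\label{eq:proj}
b'_c\otimes a'\in\im\K_c,\qquad\text{and, if $i=1$,}\quad r^\top\K_c^-(b'_c\otimes v)=\rho\,\one^\top b'_c.
\end{equation}
These are $m(g+s-1+i)$ equations, which equals the dimension of the ambient variety.

Put $\lambda^c=\K_c^-(b'_c\otimes a')$. On the chart $\one^\top a'=\one^\top b'_c=1$ (and $\tau=1$ if $i=1$), this substitution identifies \eqref{eq:proj} with the equations of $\cZ_i$. Its inverse is $a'=\A\lambda^c$, $b'_c=\B_c\lambda^c$, $\rho=r^\top\lambda^c$. By Lemma~\ref{lem:dim}, the Jacobian at each of the $k$ trivial zeros is nonsingular for generic real $\B$, and hence for generic complex $\B$.

\emph{Step 2: the nontrivial zeros.}
In terms of $(\lambda^c,b'_c)$, system \eqref{eq:proj} is equivalent to
\begin{gather}
\A\lambda^c=(\one^\top b'_c)\,a',\qquad\text{and, if $i=1$,}\quad\tau\,r^\top\lambda^c=\rho\,\one^\top b'_c,\label{eq:first}\\
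\A\diag(\lambda^c)\B_c^\top e_y=(b'_c)_y\,a'\qquad(y<s).\label{eq:second}
\end{gather}
Over every point of $\mathcal S$, the $t+i$ linear equations \eqref{eq:first} are independent. For $i=1$ and $\tau\ne0$, this holds because $\hat\A$ has rank $t+1$. In the other cases it holds because $\A$ has rank $t$ and the extra equation, if present, is $\one^\top b'_c=0$. So $[\lambda^c:b'_c]$ ranges over a projective space of dimension $k+s-t-i-1$. If $\lambda^c$ has more than $t$ nonzero entries, then \eqref{eq:second} defines a nonempty affine subspace of matrices $\B_c$ of codimension $t(s-1)$. The difference of these two numbers is
\[
k+s-t-i-1-t(s-1)=-(g+i)<0.
\]

Suppose some $\lambda^c$ has at most $t$ nonzero entries. The matrix $\A\diag(\lambda^c)\B_c^\top$ has rank one, the relevant $a_u$ are independent, and no two $b_{c,u}$ are proportional. So $\lambda^c$ is a multiple of some $e_u$, and the point of $\mathcal S$ is that of $z_u$. Over these $k$ points, (D) and the negative count exclude a support larger than $t$ for every other concept value. Since no two $a_u$ are proportional, the zero is trivial.

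All nontrivial zeros thus come from the variety $\mathcal I$ of tuples consisting of a point of $\mathcal S$, points $[\lambda^c:b'_c]$ with $b'_c\ne0$ and support of $\lambda^c$ larger than $t$, and a point $\B$, subject to \eqref{eq:first}--\eqref{eq:second}. This variety is an affine bundle over an open subset of a product of projective bundles over $\mathcal S$. It contains the real point with
\begin{equation}\label{eq:point}
\lambda^c=\one/k,\qquad\B_c=\one\one^\top/s\qquad(c\in[m])
\end{equation}
in the chart above. It is therefore smooth, irreducible, and of dimension $\dim\mathcal S-m(g+i)+\dim\mathcal B=\dim\mathcal B$. In particular, \eqref{eq:proj} has finitely many zeros for generic $\B$.

\emph{Step 3: counting zeros.}
Let $\alpha,\eta,\beta_c$ be the hyperplane classes of $[a']$, $[v:\rho]$ and $[b'_c]$. For $i=1$ we have $\alpha^t=0$ and $\alpha^j\eta^{t-j}=1$ for $j<t$. Put $\sigma=s-1$, $\xi=\binom{g+\sigma}{\sigma}$ and $\zeta=\binom{g+\sigma}{\sigma-1}$. By (B), the number of zeros is $\prod_c(\alpha+\beta_c)^{g+\sigma}(\eta+\beta_c)^i$. The coefficient of $\beta_c^\sigma$ in the $c$-th factor is $\xi\alpha^g$ for $i=0$, and $\xi\alpha^g\eta+\zeta\alpha^{g+1}$ for $i=1$. So the number is
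\[
D_0=\xi^m\qquad\text{or}\qquad D_1=(\xi+\zeta)^m-\zeta^m.
\]
Vandermonde's identity gives $\xi\ge1+g\sigma$, with equality exactly when $\min(g,\sigma)\le1$. Also $\zeta\ge\sigma$. We compare $D_i$ with $k$.
\begin{itemize}
\item Let $m=1$. Then $D_0=D_1=\xi$, $g=t-1$ and $k=1+g\sigma$. Since $k>t$, we have $\sigma\ge2$. So $D_i>k$ unless $g=1$, which gives the triple $(s,s,2)$ and $D_i=k$.
\item Let $m\ge2$ and $i=0$. Then $k=1+mg\sigma+(m-1)g$, while $D_0\ge1+mg\sigma+\binom m2g^2\sigma^2$. So $D_0>k$ unless $m=2$ and $g=\sigma=1$, which gives $(4,2,3)$ and $D_0=4$.
\item Let $m\ge2$ and $i=1$. Then $k=sm(g+1)-\sigma-g$. For $m=2$,
\[
D_1-k\ge(1+g\sigma)\big(1+(g+2)\sigma\big)-k=g(g+2)\sigma^2-g+\sigma-1.
\]
This is positive unless $g=0$ and $\sigma=1$, which gives $(3,2,2)$ and $D_1=3$. With $g,\sigma$ fixed, increasing $m$ by one replaces $D_1$ by $(\xi+\zeta)D_1+\xi\zeta^m>2D_1$, and $k$ by $k+s(g+1)\le2k$. So $D_1>k$ for all $m\ge3$.
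\end{itemize}
Conversely, substituting a special triple with $k>t$ into $m(g+i)=t-1+i$ gives only the equality cases just listed. So for special triples the trivial zeros exhaust the count, which proves the first claim.

\emph{Step 4: a positive zero.}
For the other triples, a generic complex $\B$ has a nontrivial zero. The projection $\mathcal I\to\mathcal B$ is then dominant between smooth irreducible varieties of equal dimension. Its differential is therefore invertible on a nonempty Zariski open set. The real points in any neighborhood of the smooth real point \eqref{eq:point} are Zariski dense in $\mathcal I$. Hence the differential is invertible at a real point where all entries of $\lambda$ and $\B$ are positive. The real inverse function theorem gives an open set of positive $\B$ for which $\cZ_i$ has a positive point. This holds for every generic $(\A,r)$, which proves the second claim.
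\end{proof}

\subsection{Correctness of Algorithm~\ref{alg}}\label{app:alg}

Let $\omega_u=p(W=1\mid u)$ and $\pi_{c,u}=p(Y=1\mid c,u)$. Since $\F_c$ generically has rank three, the equations of Step 1 are equivalent to
\begin{equation}\label{eq:hyperbola}
(\omega_u-\alpha_c)(\pi_{c,u}-\beta_c)=\kappa_c\qquad(u=1,2,3).
\end{equation}
Generically the vectors $\one,\omega,\pi_c$ are independent, so the solution is unique. Also $\kappa_c\ne0$, because each factor vanishes for at most one $u$. Any $\alpha_c\notin\{\omega_1,\omega_2,\omega_3\}$ arises from some $\pi_c$, so generically $\alpha_1\ne\alpha_2$.

By \eqref{eq:hyperbola},
\[
\mathbb E_P[h_c\mid c,u]=\frac{S(\omega_u)-\alpha_cR(\omega_u)}{\omega_u-\alpha_c}=:\phi(R,S)_{c,u}.
\]
So the system in Step 2 is $\F\phi(R,S)=q(X)$. If $\phi(R,S)=0$, then $S-\alpha_1R$ and $S-\alpha_2R$ each have three roots, and $R=S=0$. Thus $\phi$ is injective on a six-dimensional space. For generic $\F$ with $d\ge6$, the system has at most one solution.

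The interpolating polynomials with $R(\omega_u)=r_u$ and $S(\omega_u)=\omega_ur_u$ give $\phi(R,S)=\ell$, so they are the solution. Generically $\deg R=2$. Then $zR(z)-S(z)$ is a cubic with roots $\omega_1,\omega_2,\omega_3$, and Steps 3--5 return the true parameters.

Now take any rival. Its matrices $\F'_c$ and $\K'_c$ have rank three, so its parameters satisfy \eqref{eq:hyperbola} with the same constants. Its values $\omega'_u$ are distinct, since otherwise \eqref{eq:hyperbola} would make two columns of $\K'_c$ equal. Its interpolating polynomials therefore solve Step 2 as well, because that system involves only observables. They must equal $(R,S)$, so the rival is a relabeling. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Preliminary reductions.}
Suppose $d\ge k$ and $g\ge0$, so that Lemma~\ref{lem:exchange} generically describes all rivals. If the candidates of a rival are trivial, then all $\Lambda_c$ equal one permutation matrix. After relabeling, $(\sum_c\F_c)(r'-r)=0$, and $\sum_c\F_c$ generically has rank $k$. Such a rival is thus a relabeling. Note also that $\ell'=\ell$ means $r'=\Lambda_c^\top r$ for all $c$, which places all $k$ candidates in $\cZ_1$.

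If $k\le t$, then $g\ge(s-1)(t-1)$. So $\Delta\le1$, with equality only for $(m,s,t)=(1,2,k)$. When $d\ge k$, it follows that $\Gamma\ge0$, with equality only for a special triple. Lemma~\ref{lem:dim} then proves the theorem. From now on we assume $k>t$ whenever $d\ge k$.

Let $\Omega$ be the set of choices $((\Lambda_c)_c,r')$ in Lemma~\ref{lem:exchange}. Suppose $k>t$ and $\Delta\ge1$. By Lemma~\ref{lem:dim}, $\dim\Omega\le k\Delta$. Near the true model, $\Omega$ is a manifold of dimension $k\Delta$ with tangent space $\cT_{0,1}\oplus\dots\oplus\cT_{0,k}\oplus\R^k$. The differential of $\ell'$ there is
\begin{equation}\label{eq:L}
\bL(\nu_{(1)},\dots,\nu_{(k)},\dot r)_{c,u}=\dot r_u-r^\top\nu^c_{(u)}.
\end{equation}
A vector in its kernel has $\nu_{(u)}\in\cT_{1,u}$ for all $u$. Hence $\bL$ is injective if $m\ge\Delta$.

\paragraph{Part (a).}
Here $m>\Delta$, $d>k\Delta$ and $g\ge0$. If $\Delta\le0$, all candidates are trivial by Lemma~\ref{lem:dim}. Otherwise, each point of $\Omega$ with $\ell'\ne\ell$ imposes $d$ independent conditions $\F(\ell'-\ell)=0$ on $\F$. Since $\Omega$ does not depend on $\F$ and $d>\dim\Omega$, (D) shows that generically every rival has $\ell'=\ell$. Its candidates lie in $\cZ_1$, and they are trivial because $\delta_1<0$.

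\paragraph{Part (b), when $d\ge k$ and $m<\Delta$.}
We have $\delta_1>\max(\delta_2,0)$. So there is a smooth curve in $\cZ_1$ through $z_1$ whose tangent is not in $\cT_{2,1}$. Replace $z_1$ by the points of this curve, with $r'$ as in \eqref{eq:change}. Near $z_1$ the parameters stay positive and $\ell'=\ell$, so these models are rivals. By \eqref{eq:change}, some $\mu'_y$ has a nonzero derivative $\dot\mu_y$. This vector does not depend on $\F$, so generically $\F\dot\mu_y\ne0$. Since $q(X)$ is fixed, $q(Y\mid X)$ has nonzero derivative.

\paragraph{Part (b), remaining cases.}
Either $d<k$, or $m\ge\Delta$ and $k\le d<k\Delta$. In the first case, restrict $\Omega$ to $\Lambda_c=\mathbf I$, so that the differential $\bL$ of $\ell'$ has rank $k$. In both cases $\operatorname{rank}\bL>d$.

Let $\E$ be the differential of $\mu'_1$, and let $v$ be the direction with $\dot r=\one$ and $\Lambda_c$ fixed. Then $\bL v=\one$ and $\E v=(\B_c(1,u))_{c,u}$, and these are generically independent. Among real matrices $\F$ with $\F\one=0$, a generic one has $\operatorname{rank}\F\bL=d$ and $\F\E v\ne0$. For it,
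\[
\operatorname{rank}\F\bL=d,\qquad\operatorname{rank}\begin{bmatrix}\F\bL\\ \F\E\end{bmatrix}>d.
\]
These conditions say that certain minors are nonzero, so they also hold for generic unconstrained $\F$. By the first, $\{\F\ell'=\F\ell\}$ is near the true model a submanifold of $\Omega$ with tangent space $\ker\F\bL$. By the second, $\F\E$ is nonzero on this space. This gives the required curve.

\paragraph{Part (c): finiteness and special triples.}
Now $1\le\Delta\le m$, $d\ge k\Delta$ and $g\ge0$. By (D), generically only finitely many rivals have $\ell'\ne\ell$. Only finitely many have $\ell'=\ell$, because $\delta_1\le0$.

Let the triple be special. If $m=\Delta$, then $d\ge mk$ and $\F$ is generically injective. So $\ell'=\ell$, and Lemma~\ref{lem:degree} with $i=1$ shows that all rivals are relabelings. If $m>\Delta=1$, use Lemma~\ref{lem:degree} with $i=0$. If $m>\Delta\ge2$, the triple must be $(3,2,2)$, since $(j,j,2)$ has $\Delta=2-m$ and $(4,2,3)$ has $\Delta=3-m$. Then $d=6$, and Appendix~\ref{app:alg} applies.

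\paragraph{Part (c): other triples with $m=\Delta$.}
By Lemma~\ref{lem:degree}, $\cZ_1$ has a positive point $\lambda$ for a set of $(\A,\B,r)$ of positive measure. Since $\delta_2<0$, for almost all of these $\lambda\notin\cZ_2$. Replace $z_1$ by $\lambda$, with $r'$ as in \eqref{eq:change}. Then $\A',\B',r'$ are positive, $\ell'=\ell$, and $\mu'_y\ne\mu_y$ for some $y$. By \eqref{eq:newF}, $\F'$ is positive on the open set where the entries $\F_c(x,1)$ are small enough relative to the others. For almost every such $\F$ we have $\F(\mu'_y-\mu_y)\ne0$. So identification fails on a semialgebraic set of positive measure, and hence on an open set.

\paragraph{Part (c): other triples with $m>\Delta$.}
Here $d=k\Delta$ and $m\ge2$. Define
\[
\mathcal N=\R\one+\{(r^\top\nu^c)_c:\nu\in\cT_{0,1}\}\subseteq\R^m.
\]
Then $\dim\mathcal N\le\Delta$. By \eqref{eq:L}, every $v\in\im\bL$ has $(v_{c,1})_c\in\mathcal N$.

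\emph{Step 1: a suitable candidate.}
We claim that for a set of $(\A,\B,r)$ of positive measure there is $\lambda\in\cZ_0$, with all $\lambda^c_1$, $\A\lambda^c$ and $\B_c\lambda^c$ positive, such that
\begin{equation}\label{eq:ratio}
(\lambda^c_u/\lambda^c_1)_c\notin\mathcal N\qquad\text{for some }u\ge2.
\end{equation}
If $\Delta=1$, then generically $\mathcal N=\R\one$. Take the positive point given by Lemma~\ref{lem:degree}. If \eqref{eq:ratio} failed, all $\lambda^c$ would be equal, and $\lambda$ would be a nontrivial point of $\cZ_1$. Generically there is none, since $\delta_1<0$.

Let $\Delta\ge2$, and let $(\A,\B,r)$ be generic. All candidates near $z_1$ meet the positivity requirements. Suppose \eqref{eq:ratio} fails for all of them. Differentiating at $z_1$ gives $(\nu^c_u)_c\in\mathcal N$ for all $\nu\in\cT_{0,1}$ and $u\ge2$. This extends to $u=1$ because $\one^\top\nu^c=0$. Thus
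\begin{equation}\label{eq:relation}
\sum_c\gamma_c\nu^c=0\qquad\text{for all }\gamma\in\mathcal N^\perp,\ \nu\in\cT_{0,1}.
\end{equation}
Consider the pairs of nonzero $\gamma\in\one^\perp$ and nonzero $\nu\in\cT_{0,1}$ with $\sum_c\gamma_c\nu^c=0$. By \eqref{eq:relation}, they form a set of dimension at least $(m-\Delta)+(\Delta-1)=m-1$.

For an upper bound, fix $\gamma$. The map $\nu\mapsto\sum_c\gamma_c\nu^c$ sends the directions of $\mathcal H$ (for $i=0$) onto $\ker\A$, so it imposes $k-t$ conditions. By \eqref{eq:allblocks}, only the case $J=[m]$ of the tangent count occurs. So (D) bounds the dimension of the pairs by $(m-1)+\delta_0-(k-t)$. Hence $k-t\le\delta_0$. Since $k-t=(s-1)(t-1)-g$, this says
\[
(s-2)(t-1)+(m-1)g\le0.
\]
Therefore $s=2$, $g=0$, $k=2t-1$ and $\Delta=t$. As the triple is not special, $n:=t-1\ge2$.

To rule out this last case, let $\bar\A$ be the $n\times2n$ matrix formed by the first $n$ coordinates of $a_u-a_1$, $u\ge2$. Any $n$ of its columns are independent. For a generic diagonal $\D$, there is a unique $\G(\D)$ with
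\[
\bar\A\,\G(\D)=\mathbf I,\qquad\bar\A\D\,\G(\D)=0,
\]
because this square system is nonsingular at $\D=\diag(\mathbf I_n,0)$. Put $\D_c=\diag(\B_c(1,u)-\B_c(1,1))_{u\ge2}$. By \eqref{eq:tangent}, in the coordinates $u\ge2$ we have $\cT_{0,1}=\{(\G(\D_c)w)_c:w\in\R^n\}$. So \eqref{eq:relation} implies that the matrices $\G(\D_c)$ span a space of dimension at most $\Delta=n+1$.

If $\G(\D)=\G(\D')$ with $\D,\D'$ invertible, then $\D'\D^{-1}$ preserves $\ker\bar\A$. Every set of $n+1$ coordinates supports exactly one line of this kernel, and its $n+1$ entries are nonzero. So $\D'\D^{-1}$ is constant on every such set, and is a scalar. The image of $\G$ thus has dimension $2n-1$. It lies in an affine space that misses the origin, so its linear span has dimension at least $2n$. Generic $\G(\D_1),\dots,\G(\D_m)$ therefore span at least $\min(m,2n)\ge n+2$ dimensions. This contradiction proves the claim.

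\emph{Step 2: one pair of rivals.}
Fix a generic $(\A,\B,r)$ and a $\lambda$ as in the claim, and replace $z_1$ by $\lambda$. For $r'=-e_u$ we get $\ell'_{c,1}=\lambda^c_u/\lambda^c_1$, so $\ell'\notin\im\bL$ by \eqref{eq:ratio}. Since $\ell'$ is linear in $r'$, some positive $r'$ also has $\ell'\notin\im\bL$.

Let $\mathcal C$ be the open cone of $f=(f_c)_c\in\R^{mk}$ with all $f_c$ and $\Lambda_c^{-1}f_c$ positive. It is nonempty by \eqref{eq:newF}. For $f\in\mathcal C$, both $f^\top\ell$ and $f^\top\ell'$ are positive. So we can rescale $r'$ to make $v=\ell'-\ell$ orthogonal to a point of $\mathcal C$. Because $\ell\in\im\bL$, we have $v\notin\im\bL$. Both properties survive small changes of $r'$, so we may also assume $r'_2\ne r_2$.

For every $c$,
\[
v_{c,2}=r'_2-r_2,\qquad(\mu'_1-\mu_1)_{c,2}=(r'_2-r_2)\B_c(1,2).
\]
Since $m\ge2$ and $\B$ is generic, $v$ is not supported on a single block, and $\mu'_1-\mu_1$ is not a multiple of $v$. Choose the $d$ rows of $\F$ generically in $\mathcal C\cap v^\perp$. Then every $\F_c$ has rank $k$, the square matrix $\F\bL$ is invertible, and $\F(\mu'_1-\mu_1)\ne0$. We have obtained positive models $\theta$ and $\theta'$ with equal observables and different predictors.

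\emph{Step 3: an open set.}
Let $\Phi$ send parameters to $((\T_c)_c,q(X))$. Near $\theta$ and $\theta'$, it takes values in the manifold $\mathcal M$ on which each $\T_c$ has rank $k$. This manifold has dimension $mk(d+st-k)+d$. The parameter space has dimension $mkd+mk(s-1)+kt$. The difference is $k\Delta-d=0$.

We show that the differential of $\Phi$ at $\theta$ is injective. A vector in its kernel satisfies $\dot\F_c\K_c^\top+\F_c\dot\K_c^\top=0$. By the rank conditions, $\dot\K_c=\K_c\dot\Lambda_c$ and $\dot\F_c=-\F_c\dot\Lambda_c^\top$ for some matrices $\dot\Lambda_c$. Summing over $y$ and $w$ gives $\dot\A=\A\dot\Lambda_c$, $\dot\B_c=\B_c\dot\Lambda_c$ and $\one^\top\dot\Lambda_c=0$. Hence $\nu_{(u)}=(\dot\Lambda_ce_u)_c$ solves the linearization of \eqref{eq:cand} and lies in $\cT_{0,u}$. The derivative of $q(X)$ is then $\F\bL(\nu_{(1)},\dots,\nu_{(k)},\dot r)$. As $\F\bL$ is invertible, the kernel is zero.

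By the inverse function theorem, $\Phi$ maps every small neighborhood of $\theta$ onto a neighborhood of $\Phi(\theta')$ in $\mathcal M$. Every model close to $\theta'$ therefore has a rival close to $\theta$. Their predictors differ by continuity. This proves Theorem~\ref{thm:main}. \qed

\paragraph{Proof of Remark~\ref{rem:faithful}.}
In (b), a generic model is interior to the given set, and so are nearby rivals. In (c), having the same observables is a semialgebraic equivalence relation with generically finite classes. So the generic models with a rival in the lower-dimensional complement of the given set also form a lower-dimensional set. Removing its closure leaves a nonempty open set of counterexamples. \qed

\subsection{Proof of Theorem~\ref{thm:cont}}

\begin{proof}
Regard $\F$ as the linear map from $\R^{mk}$ to signed measures whose columns are the measures in A\ref{a:indep}. It is injective. The proof of Lemma~\ref{lem:exchange} uses only linear algebra and applies unchanged. Lemmas~\ref{lem:dim} and~\ref{lem:degree} do not involve $\F$, and the sets $\cZ_i$ do not change when $r$ is rescaled.

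In case (a), we have $m\ge\Delta$, so $g\ge0$ and generically each $\K_c$ has rank $k$. Every rival is described by Lemma~\ref{lem:exchange}, and injectivity of $\F$ gives $\ell'=\ell$. Its candidates lie in $\cZ_1$, which is trivial by Lemma~\ref{lem:dim} or Lemma~\ref{lem:degree}. All $\Lambda_c$ are thus one permutation matrix and $r'=\Lambda_c^\top r$, so the rival is a relabeling.

In case (b), $\Delta\ge2$, so $k>t$. Use the curve in $\cZ_1$ from the proof of Theorem~\ref{thm:main}(b). The lower bound on $p(u\mid x,c)$ keeps the measures in \eqref{eq:newF} nonnegative near $z_1$. Along the curve $\ell'=\ell$, while some $\mu'_y$ varies. Since $\F$ is injective, the joint target law of $(X,Y)$ varies while its $X$-marginal is fixed.
\end{proof}

\end{document}
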